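\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\TG}{\operatorname{TG}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\dto}{\stackrel{d}{\rightarrow}}

\title{Tail Gini Functional under Asymptotic Independence:\\ A Short Proof of Asymptotic Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

The tail Gini functional describes how variable a loss is when a systemic variable is extreme. Wang, Chen and Li proposed estimators of it for asymptotically independent pairs, at intermediate and at extreme levels. This paper gives a short proof that these estimators are asymptotically normal, with the original assumptions and the original rate. After conditioning on the random threshold, the proof needs only one moment formula, the variance of a binomial variable and Lyapunov's theorem. It also shows that one sign in the stated limit must be changed, which lowers the asymptotic variance. For real-valued losses, we replace an assumption that cannot be satisfied by one that can.

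\section{Introduction}

Value at Risk and Expected Shortfall describe the size of large losses but not their dispersion. \cite{furman2017} measure this dispersion by a tail version of Gini's mean difference. For a loss $X$ and a systemic variable $Y$ with continuous distribution functions $F_1$ and $F_2$, \cite{hou2021} study the bivariate tail Gini functional
$$
\TG_p(X;Y)=\frac4p\operatorname{Cov}\left(X,F_2(Y)\mid F_2(Y)>1-p\right)
$$
and estimate it for asymptotically dependent pairs.

Weaker forms of dependence are described by the coefficient $\eta$ of \cite{ledford1996}. Put $U=1-F_1(X)$ and $V=1-F_2(Y)$, and suppose that, for all $x,y>0$,
\begin{equation}\label{tau}
\tau_p(x,y):=p^{-1/\eta}\,\PP(U<px,\ V<py)\to\tau(x,y)\in(0,\infty),\quad\text{as }p\to0.
\end{equation}
We work throughout with $1/2<\eta<1$, the case of asymptotic independence with positive association. In this setting \cite{cai2020} estimate the marginal expected shortfall, and \cite{sun2022} find the first order behaviour of $\TG_p(X;Y)$. \cite{wang2023}, hereafter WCL, estimate $\TG_p(X;Y)$ at an intermediate level and extrapolate. Their main theorem is the asymptotic normality of the extrapolated estimator.

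The difficulty lies at the intermediate level, where both the threshold and the weights of the estimator depend on the ranks. WCL deal with it in a supplement, through four auxiliary lemmas and tail empirical processes. They follow \cite{cai2020}, whose argument rests on a functional central limit theorem, bracketing estimates and a Skorohod construction. We know of no other proof.

The aim of this paper is to prove the theorem without any process. Given the threshold, the $k$ observations beyond it are independent and identically distributed, and the rank of each one, given its value, is binomial. Replacing the ranks by their conditional means therefore costs a relative error of order $k^{-1/2}$ in $L^1$. This crude bound is enough, because for $\eta<1$ the estimator converges more slowly than $k^{-1/2}$. What remains is an average of independent variables whose mean is exactly the tail Gini functional at the threshold. A single moment formula gives its variance, Lyapunov's condition and the extrapolation bias.

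The individual tools are classical. For conditional independence given an order statistic, see \cite{reiss1989} and \cite{kaufmann1992}. The sample Gini covariance as a rank-weighted sum is found in \cite{schechtman1987}, and replacing ranks by conditional means is the projection idea of \cite{hoeffding1948} and \cite{hajek1968}. Our moment formula is a quantitative form of limits in \cite{cai2020} and \cite{sun2022}, and the final extrapolation step is the one used by \cite{cai2020} and WCL. No result from these works is assumed in our proofs.

Two statements of WCL need correction. Their limit contains $+\frac12W(1)$ where it should contain $-\frac12W(1)$. As printed the result is false, and we prove it with the correct sign (Remark \ref{rem1}). Also, their additional assumption for real-valued losses never holds (Remark \ref{rem2}). These comments, and all numbering, refer to the arXiv version of September 2023. We have not checked whether they apply to the journal version.

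Section \ref{sec2} states the results, Section \ref{sec3} discusses two examples, and Section \ref{sec4} contains all the proofs. We write $a_n\sim b_n$ if $a_n/b_n\to1$, and $Q_1$ denotes the quantile function of $X$.

\section{Main results}\label{sec2}

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$. Assumptions \ref{a1}--\ref{a6} below are those of WCL, with the same numbers.

\begin{assumption}\label{a1}
For some $\gamma_1>0$ and some function $A_1$ that varies regularly with index $\rho_1<\frac12-\frac1{2\eta}$,
$$
\sup_{x>1}\left|x^{-\gamma_1}\frac{Q_1(1-1/(zx))}{Q_1(1-1/z)}-1\right|=O(A_1(z)),\quad\text{as }z\to\infty.
$$
\end{assumption}

\begin{assumption}\label{a2}
For some $\delta>0$ and all $0<y\le1$,
$$
\int_0^1\tau(x,y)\,x^{-(2+\delta)\gamma_1-1}dx<\infty,\qquad\int_1^\infty\tau(x,y)^2\,x^{-\gamma_1-1}dx<\infty.
$$
\end{assumption}

\begin{assumption}\label{a3}
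For some $\beta_1>(2+\delta)\gamma_1$ and $\xi>0$,
$$
\sup_{0<x\le1,\ 0<y\le1}|\tau_p(x,y)-\tau(x,y)|\,x^{-\beta_1}=O(p^\xi),\quad\text{as }p\to0.
$$
\end{assumption}

\begin{assumption}\label{a4}
For the same $\xi$ and some $0<\beta_2<\min\{\xi/(1-\gamma_1),\gamma_1\}$,
$$
\sup_{x>1,\ 0<y\le1}|\tau_p(x,y)-\tau(x,y)|\,x^{-\beta_2}=O(p^\xi),\quad\text{as }p\to0.
$$
\end{assumption}

Assumption \ref{a4} entails $\gamma_1<1$. We abbreviate
$$
\lambda=\frac1\eta,\qquad\alpha=1+\gamma_1-\lambda,\qquad\kappa=\lambda-2\gamma_1,\qquad
\mu_q=\int_0^\infty\tau(x,1)\,q\gamma_1x^{-q\gamma_1-1}dx.
$$

\subsection{Positive loss}

Suppose first that $X>0$. Let $Y_{1,n}\le\dots\le Y_{n,n}$ be the ordered $Y_i$, and let $F_{n2}(y)=\frac1{n+1}\sum_iI(Y_i\le y)$. At the intermediate level $k/n$, the estimator is
\begin{equation}\label{est}
\hat\theta_{k/n}=\frac{4n}{k^2(k-1)}\sum_{i<j}(X_i-X_j)\left(F_{n2}(Y_i)-F_{n2}(Y_j)\right)I(Y_i,Y_j>Y_{n-k,n}).
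\end{equation}

\begin{assumption}\label{a5}
The integers $k=k(n)$ satisfy $k/n^{1-\eta}\to\infty$ and $k=O(n^a)$, where
$$
1-\eta<a<1-\frac1{\min\{\lambda+\gamma_1,\ \lambda+2\alpha,\ \lambda+2\xi-2\beta_2(1-\gamma_1),\ 1-2\rho_1\}}.
$$
\end{assumption}

The four entries of the minimum are positive, and they give the four upper bounds of WCL in the same order. The rate of convergence is
$$
M_n=\sqrt k\left(\frac nk\right)^{-\frac1{2\eta}+\frac12}.
$$

\begin{proposition}\label{prop1}
If $X>0$ and Assumptions \ref{a1}--\ref{a5} hold, then
$$
M_n\left(\frac{\hat\theta_{k/n}}{\TG_{k/n}(X;Y)}-1\right)\dto N(0,\sigma^2).
$$
Here $\alpha,\kappa,\mu_1,\mu_2$ are positive and finite, and
\begin{align*}
\phi_0&=\mu_1\int_0^1(2-4y)\,dy^{\lambda-\gamma_1}=\frac{2\alpha\mu_1}{1-\gamma_1+\lambda},\\
\sigma^2&=\frac{\mu_2}{\phi_0^2}\int_0^1(2-4y)^2\,dy^{\kappa}=\frac{4\mu_2(\kappa^2-\kappa+2)}{\phi_0^2(\kappa+1)(\kappa+2)}.
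\end{align*}
\end{proposition}

\begin{remark}\label{rem1}
WCL express the limit through the same constant $\phi_0$ and a centered Gaussian process $W$ with covariance $-\int_0^\infty\tau(x,y_1\wedge y_2)\,dx^{-2\gamma_1}$. By \eqref{tau}, $\tau$ is homogeneous of order $\lambda$, so this covariance is $\mu_2(y_1\wedge y_2)^\kappa$. Thus $W$ has independent increments, and $N(0,\sigma^2)$ is the law of
$$
\Phi=-\frac4{\phi_0}\left(\int_0^1W(y)\,dy-\frac12W(1)\right)=-\frac1{\phi_0}\int_0^1(2-4y)\,dW(y).
$$
With $+\frac12W(1)$, as printed in WCL, the integrand becomes $6-4y$ and the variance becomes $\sigma^2+32\mu_2/\{\phi_0^2(\kappa+1)\}$. The printed variance is therefore too large whenever the assumptions hold. Model 1 in Section \ref{sec3} shows that they can hold.
\end{remark}

Now let $p=p(n)\le k/n$, which includes the extreme levels $np=O(1)$. Take any estimators of $\gamma_1$ and $\eta$ such that
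\begin{equation}\label{rate}
\sqrt k(\hat\gamma_1-\gamma_1)=O_\PP(1),\qquad\sqrt k(\hat\eta-\eta)=O_\PP(1).
\end{equation}
WCL impose this condition on two estimators of Hill type. The extrapolated estimator is
\begin{equation}\label{extra}
\hat\theta_p=d_n^{\hat\alpha}\,\hat\theta_{k/n},\qquad d_n=\frac k{np},\qquad\hat\alpha=1+\hat\gamma_1-1/\hat\eta.
\end{equation}

\begin{assumption}\label{a6}
We have $d_n\ge1$ and $(n/k)^{1/2-1/(2\eta)}\log d_n\to0$.
\end{assumption}

\begin{theorem}\label{thm1}
If $X>0$, and Assumptions \ref{a1}--\ref{a6} and \eqref{rate} hold, then
$$
M_n\left(\frac{\hat\theta_p}{\TG_p(X;Y)}-1\right)\dto N(0,\sigma^2),
$$
with $\sigma^2$ as in Proposition \ref{prop1}.
\end{theorem}

\subsection{General loss}

For real $X$, write $X^+=\max(X,0)$ and $X^-=\min(X,0)$. In this case WCL insert the factor $I(X_i,X_j>0)$ in each term of \eqref{est}. We denote the result by $\tilde\theta_{k/n}$ and put $\tilde\theta_p=d_n^{\hat\alpha}\tilde\theta_{k/n}$.

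\begin{remark}\label{rem2}
Theorem 2 of WCL assumes that $\E|X^-|^\zeta<\infty$ for some $\zeta>1$, and (their Assumption 8) that
$$
\lambda-\beta_2+\xi<1\quad\text{and}\quad M_n\,p^{(1-1/\zeta)(\lambda-\beta_2+\xi)-1-\lambda+\gamma_1}\to0.
$$
The first condition makes the exponent of $p$ smaller than $\gamma_1-\lambda<0$. Since $M_n\to\infty$, the second condition then fails. That theorem is thus vacuous, and we use the following assumption instead.
\end{remark}

\begin{assumption}\label{a7}
We have $M_n\PP(X\le0\mid V<2k/n)\to0$ and $M_n\,p^\alpha\,\E(|X^-|\mid V<p)\to0$.
\end{assumption}

By \eqref{r} and \eqref{M} below, Assumption \ref{a7} holds if $\PP(X\le0\mid V<s)=O(s^{\gamma_1/2})$ and $\E(|X^-|\mid V<s)=O(1)$ as $s\to0$.

\begin{theorem}\label{thm2}
If $X$ is real, and Assumptions \ref{a1}--\ref{a7} and \eqref{rate} hold, then
$$
M_n\left(\frac{\tilde\theta_p}{\TG_p(X;Y)}-1\right)\dto N(0,\sigma^2).
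$$
\end{theorem}

\section{Examples}\label{sec3}

The first model shows that the assumptions can be met. The second gives an informal numerical check of Remark \ref{rem1}. Neither is used in Section \ref{sec4}.

\medskip
Model 1. Let $(U',V')$ have the distribution function $(u\wedge v)(u\vee v)^{1/10}$ on $[0,1]^2$, a copula of \cite{cuadras1981}. With probability $1/2$ let $(U,V)=(U'/2,V'/2)$, and otherwise let $U=V$ be uniform on $(1/2,1)$. Put $X=U^{-2/5}$ and $Y=1-V$. Then $\gamma_1=2/5$, $\lambda=11/10$ and $\tau(x,y)=(x\wedge y)\{2(x\vee y)\}^{1/10}$. For $p\le1/2$ and $y\le1$, we have $\tau_p(x,y)=\tau(x,y)$ unless $2px>1$, in which case
$$
|\tau_p(x,y)-\tau(x,y)|=y\left\{(2x)^{1/10}-p^{-1/10}\right\}\le(2x)^{1/10}\le p^{1/5}(2x)^{3/10}.
$$
So Assumptions \ref{a1}--\ref{a4} hold with $\rho_1=-1$, $\delta=1/4$, $\beta_1=1$, $\xi=1/5$ and $\beta_2=3/10$. The range of $a$ in Assumption \ref{a5} is $(1/11,7/57)$, so $k=\lfloor n^{1/9}\rfloor$ and $p=1/n$ satisfy Assumptions \ref{a5} and \ref{a6}. The loss $U^{-2/5}-2I(U>1/2)$, which is negative with probability $1/2$, satisfies Assumptions \ref{a1}--\ref{a7}.

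\medskip
Model 2. The first simulation model of WCL is a Pareto mixture with $\tau(x,y)=2^{\lambda-1}(x\wedge y)^\lambda$, so that $\mu_q=2^{\lambda-1}\lambda/(\lambda-q\gamma_1)$ if $\lambda>q\gamma_1$. Table \ref{tb1} covers their three settings with $\mu_2<\infty$. It compares the asymptotic standard deviation of $\hat\theta_p/\TG_p(X;Y)$ under each sign with the simulated value in their Table 2. The comparison is rough, since the simulated values also reflect the errors in $\hat\gamma_1$ and $\hat\eta$, but it supports the minus sign.

\begin{table}[ht]
\centering
\caption{Standard deviations for $n=5000$, $k=450$ and $p=0.01$.}\label{tb1}
\begin{tabular}{lccccc}
\hline
Setting in WCL&$\gamma_1$&$\eta$&$\sigma/M_n$&With $+\frac12W(1)$&Simulated by WCL\\ \hline
1(a)&0.35&6/7&0.41&1.45&0.38\\
1(b)&0.4&7/8&0.32&1.09&0.35\\
1(d)&0.5&4/5&0.44&1.46&0.49\\ \hline
\end{tabular}
\end{table}

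\section{Proofs}\label{sec4}

Write $\gamma=\gamma_1$, $t=k/n$ and $\TG_s=\TG_s(X;Y)$. Let $\PP_s$ and $\E_s$ denote probability and expectation given $V<s$. Under $\PP_s$ the variable $V$ is uniform on $(0,s)$, so
\begin{equation}\label{Z}
\TG_s=\E_sZ,\qquad\text{where }Z=X(2-4V/s).
\end{equation}

Put $r_0=\frac12\left(\frac1{1-a}-\lambda\right)$. By Assumption \ref{a5} we can fix $r$ with
\begin{equation}\label{r}
0<r_0<r<\min\{\gamma/2,\ \alpha,\ \xi,\ -\rho_1\}.
\end{equation}
Note that $M_n^2=(k/n^{1-\eta})^\lambda=kt^{\lambda-1}=nt^\lambda$. Since $k=O(n^a)$ means $n=O(t^{-1/(1-a)})$, the last expression is $O(t^{-2r_0})$. The three expressions give, in turn,
\begin{equation}\label{M}
M_n\to\infty,\qquad M_n/\sqrt k\to0,\qquad M_nt^r\to0.
\end{equation}

\begin{lemma}\label{lem}
Under the assumptions of Proposition \ref{prop1} there is $c>0$ such that, for $q\in\{1,2,2+\delta\}$ and every polynomial $h$,
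$$
\E_s\left[X^qh(V/s)\right]=c^q\mu_q\,s^{\lambda-1-q\gamma}\left(\int_0^1h(y)\,dy^{\lambda-q\gamma}+O(s^r)\right),\quad\text{as }s\to0.
$$
Moreover, $0<\mu_q<\infty$ and $\lambda>q\gamma$.
\end{lemma}

\noindent\textbf{Proof.} Let $L(z)=z^{-\gamma}Q_1(1-1/z)$. Assumption \ref{a1} and $r<-\rho_1$ give $\sup_{z'>z}|L(z')/L(z)-1|=O(z^{-r})$. By Cauchy's criterion for $\log L$, the function $L$ has a limit $c\in(0,\infty)$, and letting $z'\to\infty$ gives $L(z)=c+O(z^{-r})$. Also, $L$ is bounded on bounded subsets of $(1,\infty)$, and $X=U^{-\gamma}L(1/U)$ almost surely. Hence, with $b=q\gamma$ and a constant $C$,
\begin{equation}\label{pareto}
|X^q-c^qU^{-b}|\le C\,U^{r-b}\quad\text{almost surely}.
\end{equation}

Let $\nu(dx)=bx^{-b-1}dx$ on $(0,\infty)$, and write $\tau_s,\tau$ for $\tau_s(x,1),\tau(x,1)$. Then
$$
\int|\tau_s-\tau|\,d\nu=O(s^\xi),\qquad\int(1\vee x^r)\,\tau\,d\nu<\infty.
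$$
The first bound follows from Assumptions \ref{a3} and \ref{a4}, since $\beta_2<b<\beta_1$. The second follows from Assumption \ref{a2}, where for $x>1$ we use $2x^r\tau\le x^{2r}+\tau^2$ and $2r<\gamma\le b$. In particular $\mu_q=\int\tau\,d\nu\in(0,\infty)$.

Now $U^{-b}=s^{-b}\int I(U<sx)\,\nu(dx)$, and $U^r\le1\wedge(sx)^r$ on the event $\{U<sx\}$. By Fubini's theorem,
\begin{align*}
s^{b-\lambda}\,\E\left[U^{-b}I(V<s)\right]&=\int\tau_s\,d\nu=\mu_q+O(s^\xi),\\
s^{b-\lambda}\,\E\left[U^{r-b}I(V<s)\right]&\le\int\{1\wedge(sx)^r\}\,\tau_s\,d\nu\le\int|\tau_s-\tau|\,d\nu+s^r\int x^r\tau\,d\nu=O(s^r).
\end{align*}
Together with \eqref{pareto}, this gives
\begin{equation}\label{g}
g(s):=\E\left[X^qI(V<s)\right]=c^q\mu_q\,s^{\lambda-b}\left(1+O(s^r)\right).
\end{equation}
Since $g(s)\to0$ by dominated convergence, $\lambda>b$. Finally,
$$
s\,\E_s\left[X^qh(V/s)\right]=h(1)g(s)-\int_0^1h'(y)g(sy)\,dy.
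$$
Inserting \eqref{g} and integrating by parts proves the lemma.\hfill$\qedsymbol$

\bigskip
We apply Lemma \ref{lem} with $h(y)=(2-4y)^q$ for $q=1,2$, and with $h=1$ for $q=1,2+\delta$. In view of \eqref{Z}, $\phi_0>0$ and $|Z|\le2X$ on $\{V<s\}$, we obtain, as $s\to0$,
\begin{gather}
\TG_s=c\,\phi_0\,s^{-\alpha}\left(1+O(s^r)\right),\label{TG}\\
\frac{\E_sX}{\TG_s}=O(1),\qquad\frac{\E_sZ^2}{\TG_s^2}\sim\sigma^2s^{1-\lambda},\qquad\frac{\E_s|Z|^{2+\delta}}{\TG_s^{2+\delta}}=O\left(s^{(1-\lambda)(1+\delta)}\right).\label{mom}
\end{gather}

\bigskip
\noindent\textbf{Proof of Proposition \ref{prop1}.} Let $T=1-F_2(Y_{n-k,n})$ be the $(k+1)$th smallest of the uniform variables $V_i=1-F_2(Y_i)$. It has mean $(k+1)/(n+1)$ and variance at most $(k+1)/n^2$, so
\begin{equation}\label{T}
T/t=1+O_\PP(k^{-1/2}).
\end{equation}
Almost surely, the observations entering \eqref{est} are the $k$ with $V_i<T$. Given $T=s$, and listed in their original order, they are independent with the law of $(X,V)$ under $\PP_s$. Indeed, if we also fix their indices and the index at which $T$ is attained, the conditioning only imposes $V_i<s$ or $V_i>s$ separately on independent observations. We relabel these $k$ observations as $1,\dots,k$.

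Let $B_i=\#\{j\le k:V_j<V_i\}$. Then $F_{n2}(Y_i)=(n-B_i)/(n+1)$, and the $B_i$ have average $(k-1)/2$. The identity $\sum_{i<j}(x_i-x_j)(b_i-b_j)=k\sum_ix_i(b_i-\bar b)$ turns \eqref{est} into
$$
S_n:=\frac{n+1}n\,\hat\theta_{k/n}=\frac1k\sum_{i=1}^kX_i\left(2-\frac{4B_i}{k-1}\right).
$$

Take any deterministic sequence $s=s_n\sim t$ and condition on $T=s$. Put $Z_i=X_i(2-4V_i/s)$. Given also $(X_i,V_i)$, the count $B_i$ is binomial with parameters $k-1$ and $V_i/s$. Thus $B_i/(k-1)$ has conditional mean $V_i/s$ and conditional standard deviation at most $1/(2\sqrt{k-1})$. By \eqref{mom} and \eqref{M},
\begin{equation}\label{rank}
\E\left[\,\Big|S_n-\frac1k\sum_{i=1}^kZ_i\Big|\ \middle|\ T=s\right]\le\frac{2\,\E_sX}{\sqrt{k-1}}=o\left(\frac{\TG_s}{M_n}\right).
\end{equation}
The variables $D_i=M_nZ_i/(k\TG_s)$ are conditionally independent and identically distributed, with mean $M_n/k$ by \eqref{Z}. Since $s^{1-\lambda}\sim k/M_n^2$, \eqref{mom} and \eqref{M} give
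$$
k\,\E_sD_1^2\to\sigma^2,\qquad k(\E_sD_1)^2=M_n^2/k\to0,\qquad k\,\E_s|D_1|^{2+\delta}=O(M_n^{-\delta})\to0.
$$
Lyapunov's theorem yields $\sum_iD_i-M_n\dto N(0,\sigma^2)$. With \eqref{rank} we conclude that, given $T=s_n$,
\begin{equation}\label{clt}
M_n\left(S_n/\TG_T-1\right)\dto N(0,\sigma^2).
\end{equation}

As the sequence $s_n\sim t$ was arbitrary, the conditional distribution function at each point converges uniformly over $|s/t-1|\le k^{-1/4}$. By \eqref{T}, this range contains $T$ with probability tending to one. So \eqref{clt} also holds unconditionally. Lastly, \eqref{TG}, \eqref{T} and \eqref{M} give
$$
\frac n{n+1}\cdot\frac{\TG_T}{\TG_t}=1+O_\PP\left(k^{-1/2}+t^r\right)=1+o_\PP(1/M_n),
$$
and $\hat\theta_{k/n}/\TG_t$ is the product of this factor and $S_n/\TG_T$.\hfill$\qedsymbol$

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm1}.} Since $p\le t$, \eqref{TG} gives $d_n^\alpha\TG_t/\TG_p=1+O(t^r)$. Hence, by \eqref{extra},
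$$
\frac{\hat\theta_p}{\TG_p}=\frac{\hat\theta_{k/n}}{\TG_t}\,e^{(\hat\alpha-\alpha)\log d_n}\left(1+O(t^r)\right).
$$
By \eqref{rate} and Assumption \ref{a6}, $(\hat\alpha-\alpha)\log d_n=O_\PP(k^{-1/2}\log d_n)=o_\PP(1/M_n)$. By \eqref{M}, $t^r=o(1/M_n)$. The theorem now follows from Proposition \ref{prop1}.\hfill$\qedsymbol$

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm2}.} Assumption \ref{a1} and the monotonicity of $Q_1$ force $Q_1(1-1/z)\to\infty$. Replacing $L$ by its positive part, we see that \eqref{pareto} holds for $X^+$, with the same $U$. The arguments above use nothing about the loss except \eqref{pareto} and nonnegativity. So \eqref{TG}, \eqref{mom}, Proposition \ref{prop1} and Theorem \ref{thm1} hold for $\TG_s(X^+;Y)$ and the statistic $\hat\theta^+_{k/n}$ obtained by using $X_i^+$ in \eqref{est}. It remains to compare the two estimators and the two targets.

The sums defining $\hat\theta^+_{k/n}$ and $\tilde\theta_{k/n}$ differ only in the pairs with exactly one positive loss. Among the $k$ relabelled observations we have $|F_{n2}(Y_i)-F_{n2}(Y_j)|\le(k-1)/n$, so
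$$
\left|\hat\theta^+_{k/n}-\tilde\theta_{k/n}\right|\le4\left(\frac1k\sum_{i=1}^kX_i^+\right)\left(\frac1k\sum_{j=1}^kI(X_j\le0)\right).
$$
Given $T=s\in[t/2,2t]$, the first average has mean $O(t^{-\alpha})$, uniformly in $s$. The second has mean at most $4\PP_{2t}(X\le0)$, which is $o(1/M_n)$ by Assumption \ref{a7}. By \eqref{T} and Markov's inequality for each average, the difference is $o_\PP(t^{-\alpha}/M_n)$. Since $t^\alpha\hat\theta^+_{k/n}\to c\phi_0>0$ in probability, we get $\tilde\theta_{k/n}/\hat\theta^+_{k/n}=1+o_\PP(1/M_n)$.

For the targets, \eqref{Z} and Assumption \ref{a7} give
$$
\left|\TG_p(X;Y)-\TG_p(X^+;Y)\right|\le2\,\E_p|X^-|=o(p^{-\alpha}/M_n).
$$
By \eqref{TG} their ratio is $1+o(1/M_n)$, and the theorem follows.\hfill$\qedsymbol$

\end{document}
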